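# Active Linear Regression with a Waiting Room via Double-or-Nothing Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active least squares on an arbitrary stream of points in $\mathbb{R}^d$ when the learner may keep a few points waiting before deciding whether to query their responses. We show that $\lceil d/\epsilon\rceil+34d$ waiting places, and as many queries, give an expected loss within a factor $1+\epsilon$ of optimal. The bound has no logarithmic factor and does not depend on the length or conditioning of the stream. It is optimal up to an additive $O(d)$ in two senses: an offline learner needs $d/\epsilon-d$ queries, and with fewer than $d/\epsilon-d$ places the number of queries must grow with the condition number. The method rests on one rule: when the sample is too large, toss a fair coin, and either discard the row of smallest leverage score or double its weight. Samples built this way can be merged any number of times without weakening their guarantee. The rule also gives one-pass row subset selection and Nyström approximation with the optimal order of stored rows.

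**Keywords:** active learning, linear regression, leverage scores, reservoir sampling

## 1. Introduction

How many points must a learner keep within reach for a stream to be as useful as a dataset seen all at once? In the online active regression model of Singh, Musco and Chunara, a response can be queried only at the moment its features arrive. Their example is a hospital deciding which patients receive an expensive test. A hospital can often keep a limited number of patients on call and decide about them later. We determine how large this number has to be.

Formally, a matrix $A\in\mathbb{R}^{n\times d}$ and a vector $b\in\mathbb{R}^n$ are fixed in advance, and the rows $a_1,\dots,a_n$ arrive in order. The learner has a *waiting room* $W_t$ of at most $k$ indices, with $W_0=\emptyset$. At step $t$ it may query $b_i$ for any $i\in W_{t-1}\cup\{t\}$, and it then chooses $W_t\subseteq W_{t-1}\cup\{t\}$. When the stream ends it may query the responses in $W_n$. Features may be remembered, but the response of a dismissed point is lost. The output $\hat x$ should satisfy

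$$\mathbb{E}\|A\hat x-b\|_2^2\le(1+\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}:=\min_x\|Ax-b\|_2^2, \tag{1}$$

where the expectation is over the learner's coins. The case $k=0$ is the online problem, and $k=n$ is the offline problem.

| Method | Waiting room | Queries |
|---|---|---|
| Singh et al.† | $0$ | $O((d\log d+d/\epsilon)\log(1+\kappa^2))$ |
| Chen et al. (2022)† | $0$ | $\tilde O((d/\epsilon)\log(n\kappa))$ |
| Thinning a leverage score sample† | $O(d\log d+d/\epsilon)$ | $O(d\log d+d/\epsilon)$ |
| Chen and Price (2019) | $n$ | $O(d/\epsilon)$ |
| **Theorem 1** | $\lceil d/\epsilon\rceil+34d$ | $\lceil d/\epsilon\rceil+34d$ |

Table 1: **Comparison.** Here $\kappa$ is a condition number of the stream. Methods marked † guarantee the error with constant probability.

Existing methods fall short in one of two ways. First, an independent leverage score sample is easy to maintain, because scores only decrease as rows arrive and the sample can be thinned accordingly. But independent sampling needs $\Omega(d\log d)$ rows even to preserve the rank. Second, Chen and Price (2019) remove this logarithm by repeatedly drawing from the *whole* dataset to repair the weak directions of the current sample. In a stream, the rows needed for a repair may already be gone. Compressing the sample again and again avoids this difficulty, but the errors of successive compressions add up.

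Our approach does not require the sample to be a spectral approximation. We treat each compression step as a fair bet on the weight of one row, as in the resparsification game of Kyng et al. (2017). Their analysis allows bets on rows with leverage score $O(1/\log d)$. We allow scores up to a constant and show that the *expected inverse* of the sampled Gram matrix remains accurate, however many bets are made. We then show that two independent samples with this property can be combined into an accurate regression solution.

## 2. Methodology

Zero rows add a constant to the loss, so we dismiss them and assume that every $a_i\neq0$. The learner maintains $M=A^TA$ and two kinds of samples. Neither kind depends on the responses.

**Double-or-Nothing Reservoirs** A reservoir of capacity $m$ is a set $S$ of at most $m$ rows with positive weights. Algorithm 1 describes how a row is inserted.

```
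Add the new row to S with weight 1.
while |S| > m do
    G ← Σ_{j∈S} w_j a_j a_jᵀ.
    Let i ∈ S minimize the leverage score w_i a_iᵀ G⁺ a_i.
    With probability 1/2 remove i from S. Otherwise set w_i ← 2 w_i.
end
```

Algorithm 1: Insertion into a reservoir $(S,w)$ of capacity $m$.

**Combining Two Reservoirs** We run two reservoirs with independent coins. At the end of the stream, let $d'$ be the rank of $M$. Choose $B\in\mathbb{R}^{d\times d'}$ with $B^TMB=I$, and write $u_i=B^Ta_i$. For reservoir $j\in\{1,2\}$, query its responses and compute

$$G_j=\sum_i w^{(j)}_iu_iu_i^T,\qquad y_j=G_j^{-1}\sum_i w^{(j)}_iu_ib_i .$$

Solve the Sylvester equation $G_2H+HG_1=G_1$ for $H$, and set

$$\bar y=(I+H-H^T)^{-1}\big(Hy_1+(I-H^T)y_2\big). \tag{2}$$

When $G_1$ and $G_2$ commute, $\bar y$ is the weighted least squares solution on the pooled sample.

**Leverage Score Slots** To obtain the optimal leading constant, we also keep $s$ independent slots holding one row each. Let $A_t$ be the first $t$ rows of $A$. For $i\le t$, put

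$$p_i(t)=a_i^T(A_t^TA_t)^+a_i\,/\operatorname{rank}(A_t).$$

Every slot starts with row 1. At step $t>1$, a slot holding row $i$ keeps it with probability $p_i(t)/p_i(t-1)$ and otherwise takes row $t$. Let $i_1,\dots,i_s$ be the final contents of the slots. Starting from $y=\bar y$, apply the update

$$y\leftarrow y+\frac1s\sum_{j=1}^s\frac{u_{i_j}(b_{i_j}-u_{i_j}^Ty)}{p_{i_j}(n)} \tag{3}$$

twice, using the same slots both times. Return $\hat x=By$.

### 2.1 Our Main Result

**Theorem 1 (Waiting Room Guarantee)** *Let $\epsilon>0$. Run the procedure above with $m=13d$ and $s=\lceil d/\epsilon\rceil+8d$. It uses at most $k=\lceil d/\epsilon\rceil+34d$ waiting places and at most $k$ queries, all made after the stream ends. For every $A$ and $b$,*

$$\mathbb{E}\|A\hat x-b\|_2^2\le(1+\epsilon)\min_x\|Ax-b\|_2^2 .$$

*The procedure stores $O(kd)$ numbers and takes $O(kd)$ expected arithmetic operations per row.*

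The procedure needs neither $n$ nor any bound on the singular values, so the guarantee holds for each fixed prefix of the stream. By Markov's inequality, $\lceil d/(\delta\epsilon)\rceil+34d$ places give a $(1+\epsilon)$-approximation with probability $1-\delta$. The proof is in Appendix B. It uses an analysis of the bets (Appendix A.1) and of the combination step (Appendix A.2).

### 2.2 Another Setting: Merging Reservoirs

Suppose the rows are spread over many sites. To merge two reservoirs built on disjoint sets of rows, take their union and run the loop of Algorithm 1. The matrices $M$ are simply added.

**Theorem 2 (Merging Guarantee)** *Let $m\ge7d$. Build two independent reservoirs of capacity $m$ for $A$, each by any fixed schedule of insertions and merges. Then $\bar x=B\bar y$ satisfies*

$$\mathbb{E}\|A\bar x-b\|_2^2\le\Big(1+\frac{6d}{m+1-7d}\Big)\mathrm{OPT}.$$

Thus $O(d/\epsilon)$ rows per summary suffice, whatever the number and depth of the merges.

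## 3. Limits and Extensions

### 3.1 The Waiting Room Cannot Be Much Smaller

**Theorem 3 (Lower Bound)** *Let $\epsilon,\gamma\in(0,1)$ and $\kappa\ge1$. Suppose a learner with $k$ waiting places satisfies (1) whenever all $d$ singular values of $A$ lie in $[1,\kappa]$. The learner may know $n$ and may adapt to the responses it sees. Then on some such input its expected number of queries is at least*

$$\Big(\frac{(1-\gamma)d}{\epsilon}-d-k\Big)\left\lfloor\frac{2\ln\kappa}{\ln(5/\gamma)}\right\rfloor .$$

*Moreover, for every $k$, its worst-case expected number of queries is at least $d/\epsilon-d$.*

Let $k^*$ be the smallest waiting room for which (1) can be achieved with a number of queries bounded in terms of $d$ and $\epsilon$ alone. Theorems 1 and 3 give

$$d/\epsilon-d\;\le\;k^*\;\le\;\lceil d/\epsilon\rceil+34d .$$

For small $\epsilon$ this is a sharp threshold. With $0.99\,d/\epsilon$ places, the learner still needs $\Omega((d/\epsilon)\log\kappa)$ queries. With $1.01\,d/\epsilon$ places, it matches the best offline learner up to $O(d)$ queries.

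### 3.2 Ridge Regression and Row Subset Selection

The analysis of the bets does not involve the dimension, so it also applies to the ridge scores $w_ia_i^T(G+\lambda I)^{-1}a_i$. Write $d_\lambda=\operatorname{tr}(M(M+\lambda I)^{-1})$, and let $[A]_r$ be a best rank-$r$ approximation of $A$.

**Theorem 4 (Dimension-Free Guarantees)** *Let $\epsilon\in(0,1)$.*

*(a) For $\lambda>0$, guarantee (1) holds for the objective $\|Ax-b\|_2^2+\lambda\|x\|_2^2$ with at most $(14+12/\epsilon)d_\lambda$ queries in expectation. The expected size of the waiting room after each step obeys the same bound.*

*(b) For $r\ge1$, there is a one-pass algorithm that stores only $O(r/\epsilon)$ weighted rows of $A$ and has the following property. With probability at least $0.9$, some matrix $\tilde A$ of rank at most $r$, with rows in the span of the final stored rows, satisfies*

$$\|A-\tilde A\|_F^2\le(1+\epsilon)\|A-[A]_r\|_F^2.$$

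In part (b), $\Omega(r/\epsilon)$ rows are necessary even offline (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012). The algorithm uses only inner products between stored rows. For a kernel matrix $K=AA^T$, it therefore finds $O(r/\epsilon)$ landmarks in one pass with $O(nr/\epsilon)$ kernel evaluations. With probability at least $0.9$, their Nyström approximation $\tilde K$ satisfies $\operatorname{tr}(K-\tilde K)\le(1+\epsilon)\operatorname{tr}(K-[K]_r)$. Theorems 3 and 4 are proved in Appendix C.

## 4. Conclusion and Discussion

A waiting room of $d/\epsilon+O(d)$ points removes the cost of the streaming restriction in active least squares, and a substantially smaller one does not. The underlying sampler is elementary, and its guarantee survives any number of compressions.

Our results are theoretical. They assume exact arithmetic and an input chosen independently of the learner's coins. We have not optimized the additive term $34d$, and we have not determined the best approximation factor when $k$ is close to $d$. We also do not claim that the reservoirs are spectral approximations. It would be interesting to know whether an equally simple rule can maintain one with $O(d/\epsilon^2)$ rows.

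## Appendix A. Intermediate Results

### A.1 Double-or-Nothing Sampling Preserves the Inverse

Let $V\in\mathbb{R}^{n\times p}$ have full column rank and nonzero rows $v_1,\dots,v_n$. For weights $w\ge0$, let $G_w=\sum_jw_jv_jv_j^T$ and define

$$C_j(w)=\min\Big\{\sum_{l\ne j}w_l(v_l^Ty)^2\;:\;v_j^Ty=1\Big\}.$$

This quantity measures how well the other rows can stand in for row $j$. It depends on $V$ only through its column space. We use three facts.

**(F1)** The function $C_j$ does not depend on $w_j$. It is nondecreasing and concave in $w$, since it is a minimum of linear functions with nonnegative coefficients.

**(F2)** If $w_j>0$, then $w_jv_j^TG_w^+v_j=w_j/(w_j+C_j(w))$. This holds because $1/(v_j^TG_w^+v_j)=\min\{y^TG_wy:v_j^Ty=1\}$.

**(F3)** If $C_j(w)>0$, there is a vector $g\in\mathbb{R}^n$, supported on $\{l\ne j:w_l>0\}$, such that

$$V^Tg=v_j\qquad\text{and}\qquad\sum_{l:w_l>0} g_l^2/w_l=1/C_j(w).$$

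Indeed, a minimizer $y$ satisfies the Lagrange condition $\sum_{l\ne j}w_lv_lv_l^Ty=C_jv_j$. Take $g_l=w_lv_l^Ty/C_j$ for $l\ne j$.

A *bet* on row $i$ replaces $w_i$ by $(1+\sigma)w_i$, where $\sigma$ is a fresh uniform sign. The bet is *$\theta$-legal* if $0<w_i\le\theta C_i(w)$ when it is made.

**Lemma 5 (Betting Lemma)** *Let $0<\theta<1/6$. Starting from $w=(1,\dots,1)$, make an almost surely finite sequence of $\theta$-legal bets, each chosen as a function of the earlier outcomes. Then the final matrix $G_w$ is invertible, $\mathbb{E}w_j\le1$ for all $j$, and*

$$\mathbb{E}\,G_w^{-1}\preceq\frac{1}{1-6\theta}(V^TV)^{-1}. \tag{4}$$

*Further, fix $b\in\mathbb{R}^n$. Let $y_w$ minimize $L_w(y)=\sum_jw_j(v_j^Ty-b_j)^2$, and let $y^*$ minimize $\|Vy-b\|_2^2$. Then*

$$\mathbb{E}\,(y_w-y^*)^TG_w(y_w-y^*)\le6\theta\,\|Vy^*-b\|_2^2. \tag{5}$$

**Proof** By (F3), a legal bet is made only on a row in the span of the other rows of positive weight. Hence $G_w$ stays invertible. The remaining claims are upper bounds on expectations of nonnegative quantities. By Fatou's lemma, we may therefore stop the game after a fixed number of bets. In that case $\mathbb{E}w_j=1$.

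Fix $f^0\in\mathbb{R}^n$. We let a vector $f$ evolve along with the game, starting at $f^0$. When row $i$ is bet on with sign $\sigma$, take $g$ from (F3) for row $i$ and set

$$f\leftarrow f+\sigma f_i(e_i-g),$$

where $e_i$ is the $i$th standard basis vector. This update multiplies $f_i$ by $1+\sigma$, so $f$ remains supported on rows of positive weight. It preserves $V^Tf$, and $f$ is a martingale. Define

$$\mathcal E=\sum_{j:w_j>0}\frac{f_j^2}{w_j},\qquad \mathcal R=6\theta\sum_{j:w_j>0}\frac{f_j^2}{w_j+\theta C_j(w)} .$$

Clearly $0\le\mathcal R\le6\theta\mathcal E$. We claim that $\mathcal E-\mathcal R$ is a supermartingale. Condition on the past, consider a bet on row $i$, and mark new values with primes.

*Change in $\mathcal E$.* The $i$th term is multiplied by $1+\sigma$, so its mean is unchanged. The mean of any other term grows by $f_i^2g_j^2/w_j$. By (F3),

$$\mathbb{E}\mathcal E'-\mathcal E=f_i^2/C_i .$$

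*Change in $\mathcal R$.* Take $j\ne i$ with $w_j>0$, and put $D_j=w_j+\theta C_j$. We have $\mathbb{E}f_j'=f_j$. Since $\mathbb{E}w'=w$, concavity gives $\mathbb{E}D_j'\le D_j$. By Cauchy–Schwarz,

$$\mathbb{E}\,\frac{f_j'^2}{D_j'}\ge\frac{(\mathbb{E}f_j')^2}{\mathbb{E}D_j'}\ge\frac{f_j^2}{D_j}.$$

So these terms do not decrease in expectation. The bet does not change $C_i$, and the mean of the $i$th term grows by

$$6\theta f_i^2\Big(\frac{2}{2w_i+\theta C_i}-\frac1{w_i+\theta C_i}\Big)=\frac{6\theta^2C_if_i^2}{(2w_i+\theta C_i)(w_i+\theta C_i)}\ge\frac{f_i^2}{C_i},$$

where the last step uses $w_i\le\theta C_i$. This proves the claim.

Initially $\mathcal E-\mathcal R\le\|f^0\|_2^2$, and always $\mathcal E-\mathcal R\ge(1-6\theta)\mathcal E$. At the end of the game we therefore have

$$V^Tf=V^Tf^0,\qquad\mathbb{E}f=f^0,\qquad\mathbb{E}\,\mathcal E\le\frac{\|f^0\|_2^2}{1-6\theta}. \tag{6}$$

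To prove (4), fix $c\in\mathbb{R}^p$ and take $f^0=V(V^TV)^{-1}c$. Then $V^Tf=c$ and $\|f^0\|_2^2=c^T(V^TV)^{-1}c$. For every $y$, Cauchy–Schwarz gives

$$(c^Ty)^2=(f^TVy)^2\le\mathcal E\cdot y^TG_wy.$$

Choosing $y=G_w^{-1}c$ shows that $c^TG_w^{-1}c\le\mathcal E$. Now (4) follows from (6).

To prove (5), take $f^0=z:=b-Vy^*$. Then $V^Tf=0$, so

$$f^Tz=f^T(b-Vy_w)\le\sqrt{\mathcal E\,L_w(y_w)}.$$

Taking expectations, and using Cauchy–Schwarz and (6),

$$\|z\|_2^4\le\frac{\|z\|_2^2}{1-6\theta}\;\mathbb{E}L_w(y_w).$$

Thus $\mathbb{E}L_w(y_w)\ge(1-6\theta)\|z\|_2^2$, while $\mathbb{E}L_w(y^*)=\|z\|_2^2$. Since $y_w$ minimizes $L_w$, we have $L_w(y^*)-L_w(y_w)=(y_w-y^*)^TG_w(y_w-y^*)$. This gives (5). ■

### A.2 Combining Two Independent Solutions

Inequality (5) measures the error in the sample's own norm, which may give little weight to some directions. The next lemma uses a second sample to pass to the true norm.

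**Lemma 6 (Combination Lemma)** *Let $(G_1,y_1)$ and $(G_2,y_2)$ be independent, with $G_1,G_2$ positive definite. Let $y^*$ be a fixed vector and put $h_j=y_j-y^*$. Suppose that $\mathbb{E}G_j^{-1}\preceq\alpha I$ and $\mathbb{E}\,h_j^TG_jh_j\le\beta$ for $j=1,2$. Then $\bar y$ in (2) is well defined and $\mathbb{E}\|\bar y-y^*\|_2^2\le\alpha\beta$.*

**Proof** The linear map $H\mapsto G_2H+HG_1$ has positive eigenvalues, so the Sylvester equation has a unique solution. Differentiating the integrand shows that this solution is

$$H=\int_0^\infty e^{-tG_2}G_1e^{-tG_1}\,dt .$$

Put $H_1=H$ and $H_2=I-H^T$. Transposing the equation gives $G_1H_2+H_2G_2=G_2$. Hence $H_2$ is given by the same integral with the two indices exchanged.

Since $H-H^T$ is skew-symmetric, $x^T(H_1+H_2)x=\|x\|_2^2$ for all $x$. So $H_1+H_2$ is invertible, and its inverse has norm at most one. From $\bar y-y^*=(H_1+H_2)^{-1}(H_1h_1+H_2h_2)$ we obtain

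$$\|\bar y-y^*\|_2^2\le2\|H_1h_1\|_2^2+2\|H_2h_2\|_2^2. \tag{7}$$

For any unit vector $x$,

$$x^TH_1h_1=\int_0^\infty\big\langle G_2^{1/2}e^{-tG_2}x,\;G_2^{-1/2}G_1e^{-tG_1}h_1\big\rangle\,dt,$$

and $\int_0^\infty\|G_2^{1/2}e^{-tG_2}x\|_2^2\,dt=1/2$. Apply Cauchy–Schwarz and maximize over $x$ to get

$$\|H_1h_1\|_2^2\le\frac12\int_0^\infty(G_1e^{-tG_1}h_1)^T\,G_2^{-1}\,(G_1e^{-tG_1}h_1)\,dt .$$

The right side is linear in $G_2^{-1}$, which is independent of $(G_1,h_1)$. Therefore

$$\mathbb{E}\|H_1h_1\|_2^2\le\frac\alpha2\,\mathbb{E}\int_0^\infty h_1^TG_1^2e^{-2tG_1}h_1\,dt=\frac\alpha4\,\mathbb{E}\,h_1^TG_1h_1\le\frac{\alpha\beta}4 .$$

The same bound holds for $H_2h_2$. Substituting both in (7) completes the proof. ■

## Appendix B. Main Results for Least Squares Approximation

The matrix $U=AB$ has orthonormal columns and the same column space as $A$. With $y^*=U^Tb$, we have

$$\|ABy-b\|_2^2=\mathrm{OPT}+\|y-y^*\|_2^2\quad\text{for all }y. \tag{8}$$

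**Proof of Theorem 2** View the construction of one reservoir as a game on all $n$ rows. A row that has not yet arrived has weight 1, a discarded row has weight 0, and a stored row has its stored weight. Adding a row to a reservoir and taking a union leave this weight vector unchanged. Each iteration of the loop is a bet. Every bet discards a row with probability $1/2$, so the game is almost surely finite.

A bet is made only in a set of at least $m+1$ rows, whose leverage scores sum to at most $d$. The chosen row therefore has score at most $d/(m+1)$ within that set. By (F2), $w_i\le\theta C_i$ with

$$\theta=\frac{d}{m+1-d}<\frac16,$$

where $C_i$ is computed from that set alone. By (F1), including all the other rows can only increase $C_i$. So every bet is $\theta$-legal in the game on $V=U$.

Lemma 5 now gives the hypotheses of Lemma 6, with $\alpha=1/(1-6\theta)$ and $\beta=6\theta\,\mathrm{OPT}$. Hence

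$$\mathbb{E}\|\bar y-y^*\|_2^2\le\frac{6\theta}{1-6\theta}\,\mathrm{OPT}=\frac{6d}{m+1-7d}\,\mathrm{OPT}.$$

The theorem follows from (8). ■

**Proof of Theorem 1** The probabilities $p_i(t)$ sum to one over $i\le t$. They are nonincreasing in $t$, because leverage scores cannot increase and the rank cannot decrease. By induction, a slot holds row $i$ after step $t$ with probability $p_i(t)$. The final slots are thus independent draws with probabilities $p_i=\|u_i\|_2^2/d'$. They are also independent of $\bar y$.

Condition on $h=\bar y-y^*$, and let $z=b-Uy^*$. For slot $j$ holding row $i$, define

$$X_j=\frac{u_iu_i^T}{p_i}-I,\qquad\xi_j=\frac{u_iz_i}{p_i},\qquad\zeta_j=\xi_j-X_jh .$$

All three have mean zero. Direct calculation gives

$$X_j\xi_j=(d'-1)\xi_j,\qquad\mathbb{E}X_j^2=(d'-1)I,\qquad\|X_j\|_2\le d,\qquad\mathbb{E}\|\xi_j\|_2^2=d'\,\mathrm{OPT}.$$

The vector $\zeta_j$ is the centered version of $u_i(b_i-u_i^T\bar y)/p_i$. By (8),

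$$\nu:=\mathbb{E}\|\zeta_j\|_2^2\le d\,(\mathrm{OPT}+\|h\|_2^2).$$

Let $\bar X,\bar\xi,\bar\zeta$ denote the averages over the slots. Update (3) maps an error $e=y-y^*$ to $\bar\xi-\bar Xe$. The error is therefore $\bar\zeta$ after one update and $\bar\xi-\bar X\bar\zeta$ after two. Put $\eta=d/s\le1$. We bound the three terms in

$$\mathbb{E}\|\bar\xi-\bar X\bar\zeta\|_2^2=\mathbb{E}\|\bar\xi\|_2^2-2\,\mathbb{E}\,\bar\xi^T\bar X\bar\zeta+\mathbb{E}\|\bar X\bar\zeta\|_2^2 .$$

The first term is at most $\eta\,\mathrm{OPT}$. In the second, only products from a single slot have nonzero mean, so

$$\mathbb{E}\,\bar\xi^T\bar X\bar\zeta=\frac{d'-1}{s^2}\,\mathbb{E}\big[\|\xi_1\|_2^2-(d'-1)\xi_1^Th\big]=\frac{(d'-1)d'}{s^2}\,\mathrm{OPT}\ge0 .$$

In the third, the four slot indices must all be equal or form two pairs. This gives

$$s^4\,\mathbb{E}\|\bar X\bar\zeta\|_2^2=s\,\mathbb{E}\|X_1\zeta_1\|_2^2+s(s-1)\Big(\mathbb{E}\|X_2\zeta_1\|_2^2+\|\mathbb{E}X_1\zeta_1\|_2^2+\mathbb{E}\langle X_2\zeta_1,X_1\zeta_2\rangle\Big).$$

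Here $\mathbb{E}\|X_1\zeta_1\|_2^2\le d^2\nu$. Each of the three terms in parentheses is at most $d\nu$:

- For the first, use independence and $\mathbb{E}X_2^2\preceq dI$.
- For the second, $(x^T\mathbb{E}X_1\zeta_1)^2\le\nu\,\mathbb{E}\|X_1x\|_2^2\le d\nu$ for every unit vector $x$.
- The third is at most the first, by Cauchy–Schwarz.

Consequently,

$$\mathbb{E}\|\bar X\bar\zeta\|_2^2\le(\eta^2+3\eta)\frac\nu s\le4\eta^2(\mathrm{OPT}+\|h\|_2^2).$$

Theorem 2 with $m=13d$ gives $\mathbb{E}\|h\|_2^2\le\mathrm{OPT}$. Removing the conditioning, the expected squared error is at most $\eta(1+8\eta)\,\mathrm{OPT}$. Our choice of $s$ ensures $\eta\le\epsilon/(1+8\epsilon)$, so this is at most $\epsilon\,\mathrm{OPT}$. Equation (8) yields the guarantee.

The reservoirs and slots hold at most $2m+s=\lceil d/\epsilon\rceil+34d$ rows. An insertion makes at most two bets per reservoir in expectation. Each arrival or bet is a rank-one change, after which the relevant pseudo-inverse can be updated in $O(d^2)$ operations and each stored score in $O(d)$. This gives $O(kd)$ expected operations per row. Computing the output takes a further $O(kd^2)$ operations. ■

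## Appendix C. Proofs of the Limits and Extensions

### C.1 The Lower Bound

We repeat a Gaussian mean estimation problem at geometrically increasing scales. Chen and Price (2019) use a problem of this kind for their offline lower bound, and Cohen et al. (2016) use increasing scales for online row sampling.

**Proof of Theorem 3** Put $g=\gamma/5$, $\Lambda=1/g$, $N=\lceil1/(g\epsilon)\rceil$ and $L=\lfloor2\ln\kappa/\ln\Lambda\rfloor$. The first claim is trivial if $L=0$, so assume $L\ge1$.

For each $j\le d$, block $l$ contains $N$ copies of the row $\sqrt{\Lambda^{l-1}/N}\,e_j$. Their responses are

$$\sqrt{\Lambda^{l-1}/N}\,(\mu_{lj}+\omega_{lji}),\qquad i=1,\dots,N,$$

where all the $\mu_{lj}$ and $\omega_{lji}$ are independent standard Gaussians. For $l\le L$, stream $l$ consists of blocks $1,\dots,l$, padded to length $LNd$ with zero rows and zero responses. Its Gram matrix is $\Gamma I$, where $\Gamma=\sum_{l'\le l}\Lambda^{l'-1}\in[1,\kappa^2]$. Its last block has share $\pi=\Lambda^{l-1}/\Gamma\ge1-g$.

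Fix stream $l$. Let $q_j$ be the number of queried responses in block $l$ and coordinate $j$, and let $Q=\mathbb{E}\sum_jq_j$. The $j$th coordinate of the optimal solution $x^*$ equals $\pi Y_j$ plus a function of the earlier blocks, where

$$Y_j=\frac1N\sum_i(\mu_{lj}+\omega_{lji}).$$

Condition on the learner's coins, on all earlier blocks, and on its queries and their answers. Each choice of query is determined by information already observed. The posterior is therefore the same as for a fixed set of queries, and the posterior variance of $Y_j$ is

$$\frac{(N-q_j)^2}{N^2(1+q_j)}+\frac{N-q_j}{N^2}=\frac{(N-q_j)(N+1)}{N^2(1+q_j)}\ge\frac1{1+q_j}-\frac1N .$$

By Jensen's inequality, the expected excess loss satisfies

$$\Gamma\,\mathbb{E}\|\hat x-x^*\|_2^2\ge\Gamma\pi^2\Big(\frac{d^2}{d+Q}-\frac dN\Big).$$

Evaluating the loss at $x=(\mu_{l1},\dots,\mu_{ld})$ shows that $\mathbb{E}\,\mathrm{OPT}\le d\,\Gamma(\pi+3(1-\pi))$. Hence (1) forces

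$$\frac d{d+Q}\le\epsilon\,\frac{3-2\pi}{\pi^2}+\frac1N\le\frac{\epsilon}{1-4g}+g\epsilon\le\frac\epsilon{1-\gamma}.$$

That is,

$$Q\ge(1-\gamma)d/\epsilon-d. \tag{9}$$

After the step at which block $l$ ends, at most $k$ of its rows can still be queried. So at least $Q-k$ of them are queried by that step, in expectation. Up to that step, streams $l$ and $L$ are identical. Summing over $l$ gives the claimed number of queries on stream $L$, on average over the responses. Some fixed response vector attains this average.

For the second claim, use block 1 alone, whose singular values all equal one. Inequality (9) holds for it regardless of $k$. Now let $\gamma\to0$. ■

### C.2 The Dimension-Free Guarantees

**Proof of Theorem 4(a)** Append the rows of $\sqrt\lambda I$ to $A$, with responses zero. These rows keep weight 1 and need no queries. Run two independent reservoirs. After each arrival, keep betting as long as some stored row has ridge score at most $\epsilon/(6+7\epsilon)$.

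By (F1) and (F2), these bets are $\theta$-legal for the augmented matrix, with $\theta=\epsilon/(6+6\epsilon)$. Apply (2) to the augmented problem. As in the proof of Theorem 2, the expected relative excess loss is at most $6\theta/(1-6\theta)=\epsilon$.

After a step, every stored row has score above $\epsilon/(6+7\epsilon)$. A reservoir with weighted Gram matrix $G$ therefore holds at most $(7+6/\epsilon)\operatorname{tr}(G(G+\lambda I)^{-1})$ rows. This trace is concave and nondecreasing in $G$, and $\mathbb{E}G\preceq M$ by Lemma 5. So its expectation is at most $d_\lambda$. ■

**Proof of Theorem 4(b)** Choose $m=O(r/\epsilon)$ so that $D:=(m+1)/13\ge1600r/\epsilon$. Run Algorithm 1 with the scores $w_ia_i^T(G+\lambda I)^+a_i$. In each iteration, $\lambda\ge0$ is the smallest value for which these scores sum to at most $D$. The chosen row then has score at most $1/13$.

Let $\Delta=\|A-[A]_r\|_F^2$. If $\Delta=0$, the rank of $A$ is at most $D$, so $\lambda$ is always zero. Every discarded row is then in the span of the remaining ones, and we can take $\tilde A=A$.

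Assume $\Delta>0$. Let $a_i^\perp$ be the $i$th row of $A-[A]_r$. Put $T=\sum_{i=1}^nw_i\|a_i^\perp\|_2^2$, where future rows have weight 1. This is a nonnegative martingale with initial value $\Delta$. By the maximal inequality, $T$ never exceeds $20\Delta$, except with probability at most $1/20$. In the analysis, stop the game if it does.

By the Ky Fan principle, the eigenvalues of $G$ after the largest $r$ sum to at most $T$. Whenever $\lambda>0$, this gives $D\le r+T/\lambda$. Since $D\ge2r$, every bet in the stopped game has

$$\lambda\le\bar\lambda:=40\Delta/D.$$

Every such bet is therefore $\frac1{12}$-legal for $A$ augmented by $\sqrt{\bar\lambda}I$. Write $M_w=\sum_iw_ia_ia_i^T$ for the final weights of the stopped game. Inequality (4) gives

$$\mathbb{E}(M_w+\bar\lambda I)^{-1}\preceq2(M+\bar\lambda I)^{-1}.$$

The orthogonal projection $\Pi$ onto the kernel of $M_w$ satisfies $\Pi\preceq\bar\lambda(M_w+\bar\lambda I)^{-1}$. Hence

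$$\mathbb{E}\|[A]_r\Pi\|_F^2\le2\bar\lambda\operatorname{tr}\big([A]_r^T[A]_r(M+\bar\lambda I)^{-1}\big)\le2\bar\lambda r\le\epsilon\Delta/20 .$$

By Markov's inequality and a union bound, with probability at least $0.9$ the game is not stopped early and $\|[A]_r\Pi\|_F^2\le\epsilon\Delta$. On this event, take $\tilde A=[A]_r(I-\Pi)$. Its rows lie in the span of the stored rows. The column spaces of $A-[A]_r$ and $[A]_r$ are orthogonal, so

$$\|A-\tilde A\|_F^2=\Delta+\|[A]_r\Pi\|_F^2\le(1+\epsilon)\Delta. \qquad ■$$

## Appendix D. Related Work

**Sampling from streams** Kelner and Levin (2013) introduced repeated resparsification of a stream. Kyng et al. (2017) analyzed it as a game of fair bets on row weights, and their work is the closest to Algorithm 1. Using matrix martingale concentration, they obtain a spectral approximation with $O(d\log d/\epsilon^2)$ rows. Calandriello et al. (2017) give a mergeable sampler for kernels, also with a logarithmic overhead. Cohen et al. (2017) give one-pass subset selection with $O(r\log r+r/\epsilon)$ stored vectors and an auxiliary sketch. For sums of scalars, E. Cohen et al. (2011) construct variance-optimal reservoirs that can be merged without loss. Theorem 2 is a counterpart for least squares, up to a constant factor. Our slots are unequal-probability reservoirs in the style of Chao (1982).

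Expected inverses have been used before to avoid logarithmic factors. Examples are preconditioning with a fixed spanning tree (Cohen et al., 2014), the online barrier method of Cohen et al. (2016), and volume sampling (Dereziński and Warmuth, 2018). Bounding an inverse by the energy $\mathcal E$ of a flow is Thomson's principle (Doyle and Snell, 1984). The additional ingredient in Lemma 5 is the term $\mathcal R$, which pays for an unlimited number of bets on the same row.

**Active regression** Riquelme et al. (2017) study online queries under distributional assumptions. Singh et al. and Chen et al. (2022) remove these assumptions, and the latter also treat $\ell_p$ losses. Neither allows a decision to be deferred. Offline, Chen and Price (2019) attain $O(d/\epsilon)$ queries with a randomized form of the barrier method of Batson et al. (2012). Epperly et al. (2026, Section 10.5) survey the offline problem, including the coupon collector obstruction to independent sampling. Update (3) is a preconditioned, importance-sampled gradient step of the kind studied by Needell et al. (2016).

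## References

Joshua Batson, Daniel A. Spielman, and Nikhil Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

Daniele Calandriello, Alessandro Lazaric, and Michal Valko. Distributed adaptive sampling for kernel matrix approximation. In *AISTATS*, 2017.

Min-Te Chao. A general purpose unequal probability sampling plan. *Biometrika*, 69(3), 1982.

Cheng Chen, Yi Li, and Yiming Sun. Online active regression. In *ICML*, 2022. Full version: arXiv:2207.05945.

Xue Chen and Eric Price. Active regression via linear-sample sparsification. In *COLT*, 2019.

Edith Cohen, Nick Duffield, Haim Kaplan, Carsten Lund, and Mikkel Thorup. Efficient stream sampling for variance-optimal estimation of subset sums. *SIAM Journal on Computing*, 40(5), 2011.

Michael B. Cohen, Rasmus Kyng, Jakub Pachocki, Richard Peng, and Anup Rao. Preconditioning in expectation. arXiv:1401.6236, 2014.

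Michael B. Cohen, Cameron Musco, and Jakub Pachocki. Online row sampling. In *APPROX*, 2016.

Michael B. Cohen, Cameron Musco, and Christopher Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

Michał Dereziński and Manfred K. Warmuth. Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 19, 2018.

Amit Deshpande and Santosh Vempala. Adaptive sampling and fast low-rank matrix approximation. In *RANDOM*, 2006.

Peter G. Doyle and J. Laurie Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

Ethan N. W. Epperly, Daniel Kressner, and Yuji Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

Venkatesan Guruswami and Ali Kemal Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

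Jonathan A. Kelner and Alex Levin. Spectral sparsification in the semi-streaming setting. *Theory of Computing Systems*, 53(2), 2013.

Rasmus Kyng, Jakub Pachocki, Richard Peng, and Sushant Sachdeva. A framework for analyzing resparsification algorithms. In *SODA*, 2017.

Deanna Needell, Nathan Srebro, and Rachel Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Mathematical Programming*, 155, 2016.

Carlos Riquelme, Ramesh Johari, and Baosen Zhang. Online active linear regression via thresholding. In *AAAI*, 2017.

Harvineet Singh, Christopher Musco, and Rumi Chunara. Active linear regression in the online setting via leverage score sampling.
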